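# Best-Arm Identification in Correlated Bandits with Missing Pseudo-Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Joshi and Yağan showed that best-arm identification is accelerated by *pseudo-rewards*, which are known upper bounds on the mean of one arm given the reward of another. Their experiments erase a random fraction $p$ of these bounds, and their guarantee can then pay for a constant fraction of the $K$ arms. We determine how far this can be improved.

Let rewards be ratings on an $m$-point scale, and put $d=K(1-p)^m$. For $m\ge3$, the optimal coefficient of $\Delta^{-2}\log(1/\delta)$ is $\Theta(\min\{K,K/d\})$, with absolute constants. If the surviving entries also carry matching lower bounds, the saving is squared: for $3\le m\le5$ and $d\ge1$, the coefficient is $1+K/d^2$ up to logarithms. Five points is the largest scale for which this is true. For $m\ge6$ and $1\le d\le\sqrt K$, the coefficient is $K/d^{1+3/(m-2)}$ up to logarithms. Binary rewards follow a different law, which we also determine. Each rate is proved by an algorithm and a matching lower bound.

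## 1 Introduction

In fixed-confidence best-arm identification, a player samples $K$ arms until it can name the one with the largest mean, with error probability at most $\delta$. If nothing relates the arms and every gap is about $\Delta$, this takes order $K\Delta^{-2}\log(1/\delta)$ samples [3].

**Best-arm identification with pseudo-rewards.** Gupta, Joshi and Yağan [1] give the player a table of bounds $\mathbb E[R_\ell\mid R_k=r]\le s_{\ell,k}(r)$. In the guarantee for their algorithm C-LUCB, only *competitive* arms pay $\log(1/\delta)$. These are the arms whose expected pseudo-reward with respect to the best arm is at least the second-best mean. They leave open lower bounds, optimal algorithms, and the use of *pseudo-lower bounds* on the same conditional means.

**Missing pseudo-rewards.** The experiments in [1] compute conditional means of five-star ratings and then replace a random fraction $p$ of the entries by the maximum reward. When gaps are small, one replaced entry can make an arm competitive. We study the three open questions under this protocol.

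**Optimal sample complexity.** The answer depends on the number $m$ of ratings and on $d=K(1-p)^m$, which is roughly the number of arms about which a given arm retains all its entries. For fixed $m$ and $C\log K\le d\le\sqrt K$, the optimal coefficient of $\Delta^{-2}\log(1/\delta)$ is as follows, up to logarithmic factors.

| Rating scale | Upper bounds only | Upper and lower bounds |
|---|---|---|
| $m=2$ | $K/d^{3/2}$ | $O(1)$ |
| $3\le m\le5$ | $K/d$ | $K/d^2$ |
| $m\ge6$ | $K/d$ | $K/d^{1+3/(m-2)}$ |

The rate $K/d$ is what one would get if each pull also revealed an independent reward from each of those $d$ arms. A table can therefore be worth polynomially more than actual side observations.

**Organization.** Section 2 gives the model and Section 3 reviews earlier work. Section 4 presents the algorithm. Section 5 states the results with proof sketches, and the appendices contain the full proofs.

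## 2 The Correlated Bandit Model with Missing Entries

### 2.1 Problem formulation

Rewards lie in $\mathcal R=\{0,\frac1{m-1},\dots,1\}$. The vector $(R_1,\dots,R_K)$, with $K\ge2$, has an unknown law $P$. Pulling arm $k$ reveals coordinate $k$ of a fresh draw. The means are $\mu_k$, the best arm $k^*$ is unique, and $\Delta$ is its gap to the second best. We take $\delta\le1/10$ and write $N$ for the number of pulls.

**Definition 1 (Table).** A table consists of functions $s_{\ell,k}:\mathcal R\to[0,1]$ for $\ell\ne k$, called *columns*. It has *slack* $\eta$ if
$$s_{\ell,k}(r)-\eta\le\mathbb E[R_\ell\mid R_k=r]\le s_{\ell,k}(r)\tag{1}$$
whenever $R_k=r$ has positive probability. It is *exact* if $\eta=0$.

After $P$ and the table are fixed, each entry is erased independently with probability $p<1$. The player sees which entries survive and their values.

**Definition 2 (Consistency and correctness).** In the *one-sided* model, a law is *consistent* if it satisfies the right inequality of (1) at the surviving entries. In the *two-sided* model, $\eta$ is known and both inequalities are required there. An algorithm is *$\delta$-correct* if, for every surviving table and every consistent law with a unique best arm, it outputs a wrong arm with probability at most $\delta$.

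The one-sided model is that of [1]. In it, the player is not promised that any entry is tight.

### 2.2 The effective number of arms

Arm $k$ *covers* arm $\ell$ if the whole column $s_{\ell,k}$ survives. These events are independent, and each has probability $\pi$. Throughout,
$$\pi=(1-p)^m,\qquad d=K\pi,\qquad h=m-2,\qquad L=\log(e/\pi),\qquad\Lambda=\log(2K).$$

**Definition 3.** In the one-sided model, $\kappa_1$ is the infimum of the numbers $\kappa$ for which some family of $\delta$-correct algorithms has the following property. For every $P$ with an exact table, with probability at least $0.9$ over the erasures,
$$\limsup_{\delta\to0}\frac{\mathbb E N}{\log(1/\delta)}\le\frac{\kappa}{\Delta^2}.$$
The number $\kappa_2$ is defined likewise in the two-sided model. For $m=2$, we require this sample bound only of laws with all means in $[1/4,3/4]$.

The limit only simplifies the statements. Our upper and lower bounds hold at every $\delta\le1/10$ (Proposition 1 and Lemma 1). The positive constants $c,C$ may change from line to line, and may depend on $m$ unless called absolute.

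## 3 Related Prior Work

**Correlated bandits.** The pseudo-reward model comes from [2], which studies regret. The closest result to ours is Theorem 2 of [1]. We know of no earlier bound that quantifies the effect of erasures. Saad, Blanchard and Verzelen [7] exploit correlation by observing several arms at once, which our model forbids.

**Structured bandits.** General theory expresses the optimal rate on a given instance as an optimization over alternative instances, both for identification [4, 5] and for regret under convex constraints [6]. It does not say how that value scales with $K$, $p$ and $m$.

**Feedback graphs.** With side observations [8], exploration is governed by domination in the observation graph [9, 10]. The upper bound in Theorem 1 is this familiar covering argument.

**Tools.** We use change of measure [3], barycentric spanners [11], the leave-one-out sampling identity [12], and Karnin's separation of finding an answer from verifying it [13]. Lemma 4 adapts the standard bound on the domination number of a directed graph in terms of its independence number; see [14].

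## 4 Proposed Best-Arm Identification Algorithm

### 4.1 Sampling plans

An *estimator* is a functional of a law $Q$ of the form
$$\psi(Q)=a+\sum_k\mathbb E_Q\,g_k(R_k).$$
Given weights $w_k\ge0$, its *norm* is $(\sum_k\|g_k\|_\infty^2/w_k)^{1/2}$, with $0/0=0$. The norm satisfies the triangle inequality and cannot increase when weights increase.

**Definition 4 (Plan).** A plan consists of weights and estimators $\psi_1,\dots,\psi_K$, computed from the surviving entries, such that $\psi_\ell(Q)\ge\mu_\ell(Q)$ for every consistent $Q$. Its *cost* $V$ is $\sum_kw_k$ times the largest squared norm. Its *excess* is $\max_\ell(\psi_\ell(P)-\mu_\ell)$.

The *trivial plan* estimates every arm from its own samples and has cost $K$.

### 4.2 The algorithm

Rescale the weights so that all norms are at most $1$ and $\sum_kw_k=V$. In phase $t=1,2,\dots$, put $\epsilon_t=2^{-t}$ and $n_t=\lceil2\epsilon_t^{-2}\log(8Kt^2/\delta)\rceil$.

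1. **Sampling strategy.** Extend a pool of samples of each arm $k$ to size $\lceil w_kn_t\rceil$, and compute the empirical estimators $\hat\psi_\ell$ from the pools.
2. **Verification.** Let $j$ maximize $\hat\psi_j$. Let $\hat\mu_j$ be the mean of $n_t$ fresh samples of $j$, kept outside the pools.
3. **Stopping criterion.** Output $j$ if $\hat\mu_j>\max_{\ell\ne j}\hat\psi_\ell+2\epsilon_t$.

**Proposition 1.** *The algorithm is $\delta$-correct. If the excess is at most $\Delta/2$, then for an absolute constant $C$,*
$$N\le K+\frac{C(V+1)}{\Delta^2}\log\frac{K\log(4/\Delta)}{\delta},$$
*both in expectation and with probability at least $1-\delta$.*

The proof is in Appendix B.

## 5 Sample Complexity Results

### 5.1 Upper bounds only

**Theorem 1.** *For all $m\ge3$, $K\ge2$ and $p<1$, with absolute constants,*
$$\kappa_1=\Theta\big(\min\{K,(1-p)^{-m}\}\big).$$
*The upper bound also holds for tables of slack $\eta\le\Delta/2$.*

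*Proof sketch.* For the upper bound, we average the pseudo-rewards from all arms that cover $\ell$. For the lower bound, we raise one mean above the best. We keep the table valid by spreading the ratings of $O(1+d)$ other arms without changing their means. See Appendix D.

A binary law cannot be spread without changing its mean, and this changes the answer.

**Theorem 2.** *Let $m=2$, $d\ge1$ and $\kappa=\max\{K/d^{3/2},\,(1-p)^{-1}\}$. Then*
$$c\Lambda^{-3/2}\kappa\le\kappa_1\le C\Lambda^6\kappa.$$

*Proof sketch.* Columns of positive slope can be chained. If instead most arms are negatively correlated with $\ell$, then either these slopes are small, and the estimates have little noise, or those arms are positively correlated with one another. In the last case we read their columns backwards, as lower bounds. Balancing the two negative cases gives the exponent $3/2$. See Appendix E.

### 5.2 Upper and lower bounds

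For $m=2$, an exact two-sided column makes $\mu_\ell$ an affine function of $\mu_k$ with slope in $[-1,1]$. When $d\ge C\Lambda$, the cover graph is strongly connected with high probability. One arm then determines all the means, and $\kappa_2=O(1)$. From now on let $m\ge3$.

**Theorem 3.** *Let $d\ge1$. Then $\kappa_2\le CL^5\bar\kappa$, where*
$$\bar\kappa=\begin{cases}1+K/d^2,&3\le m\le5,\\[2pt]\big(1+K/d^{1+1/h}\big)^{\frac{h-3}{h-1}}\big(1+K/d^2\big)^{\frac2{h-1}},&m\ge6.\end{cases}$$
*The bound also holds for tables of slack $\eta\le c\Delta/L$.*

**Theorem 4.** *Let $d\ge1$. Then*
$$\kappa_2\ge c\left(1+\frac{K}{d^{\,1+\min\{1,\,3/(m-2)\}}}\right).$$

**Corollary 1.** *Up to a factor $CL^5$, $\kappa_2$ equals $1+K/d^2$ for $3\le m\le5$ and all $d\ge1$. Up to the same factor, it equals $K/d^{1+3/(m-2)}$ for $m\ge6$ and $1\le d\le\sqrt K$.*

The corollary follows from the identity $(1+\frac1h)\frac{h-3}{h-1}+\frac4{h-1}=1+\frac3h$.

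*Proof sketch of Theorems 3 and 4.* The columns $s_{\ell,k}$ for a fixed $k$ lie in $\mathbb R^m$. A linear relation among surviving columns gives a relation among means, without any pull of $k$. Starting from $O(1+K/d^2)$ sampled arms, such relations determine most of the means.

The remaining arms are compared through *approximate* relations. Modulo affine functions, a column has $h$ coordinates. Among $D$ arms, we find two that are covered by a common arm and whose columns are proportional up to error $\theta\approx(K/(d^2D))^{1/(h-1)}$. Estimating this error needs only weight $\theta^2$. Halving the number of unresolved arms therefore costs about $D\theta^2$, which grows with $D$ exactly when $m>5$.

Exact relations cap $D$ at about $K/d^{1+1/h}$, and this gives the second exponent. For the lower bound, random columns show that no better relations exist. See Appendices F and G.

### 5.3 Comparison with the C-LUCB bound

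**Dependence on $K$.** Suppose that all ratings have probability bounded below, the entries are bounded away from $1$, and all gaps are of order a small $\Delta$. Then every arm not covered by $k^*$ is competitive. The coefficient in [1] is of order at least $(1-\pi)K$ on average, which is linear in $K$ for every fixed $p>0$. Theorem 1 replaces it by $(1-p)^{-m}$ and shows that this is optimal. The comparison is with the published guarantee, and C-LUCB itself may do better than its guarantee.

**How pseudo-lower bounds help.** It is suggested in [1] that they be used to tighten the lower confidence indices. The alternatives in the proof of Theorem 1 lower no mean. That lower bound therefore holds even if every true mean is given to the player as a certified lower bound. Better lower indices alone cannot give the gain in Theorem 3.

**Range of the gaps.** Our lower bounds use $\Delta\le cK^{-3}$. This suffices to determine the best coefficient that holds for all gaps. Further savings may be possible for large gaps.

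## 6 Concluding Remarks

The cost of missing pseudo-rewards depends on the size of the rating scale, with changes of behaviour after two points and after five. Three questions remain open.

**Long scales with few erasures.** For $m\ge6$ and $d>\sqrt K$, Theorems 3 and 4 do not always match.

**Logarithmic factors.** We have not optimized the logarithms or constants in Theorems 2 and 3, and we make no claim about empirical performance.

**Binary tables with slack.** Theorem 2 assumes an exact table and means bounded away from $0$ and $1$. Reading a column backwards amplifies slack, so the rate may then differ.

## References

1. S. Gupta, G. Joshi, O. Yağan. Best-arm identification in correlated multi-armed bandits. arXiv:2109.04941, 2021.
2. S. Gupta, S. Chaudhari, G. Joshi, O. Yağan. Multi-armed bandits with correlated arms. arXiv:1911.03959, 2019.
3. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
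4. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
5. R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.
6. B. Van Parys, N. Golrezaei. Optimal learning for structured bandits. arXiv:2007.07302, 2020.
7. E. M. Saad, G. Blanchard, N. Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630, 2023.
8. S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. *NeurIPS*, 2011.
9. S. Buccapatnam, A. Eryilmaz, N. Shroff. Stochastic bandits with side observations on networks. *SIGMETRICS*, 2014.
10. A. Russo, Y. Song, A. Pacchiano. Pure exploration with feedback graphs. *AISTATS*, 2025.
11. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
12. B. Gärtner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.
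13. Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
14. N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. arXiv:1409.8428, 2014.

## Appendix A. Standard Results

**Fact 1 (Chernoff).** If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX=u$, then $\Pr(X\le u/2)\le e^{-u/8}$ and $\Pr(X\ge z)\le2^{-z}e^u$.

**Fact 2 ([3], Lemma 1).** Let the marginals $P_a,Q_a$ be mutually absolutely continuous. Let $N_a$ count the pulls of arm $a$ up to a bounded stopping time, and let $E$ be an event determined by that time. Then
$$\sum_a\mathbb E_P[N_a]\,\mathrm{KL}(P_a,Q_a)\ge\mathrm{kl}\big(\Pr\nolimits_P(E),\Pr\nolimits_Q(E)\big)\ge\Pr\nolimits_P(E)\log\frac1{\Pr_Q(E)}-\log2.$$

**Fact 3 (Barycentric spanner [11]).** Every finite family in $\mathbb R^n$ has a subfamily of size at most $n$ such that every member is a linear combination of the subfamily with coefficients in $[-1,1]$.

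**Fact 4.** Let $v$ be uniform on the unit sphere of $\mathbb R^h$. If the $j$-th largest singular value of a linear map $T$ is at least $c$, then $\Pr(\|Tv\|\le z)\le C_{h,c}z^j$. Indeed, for $j<h$, the squared length of $j$ coordinates of $v$ has law $\mathrm{Beta}(j/2,(h-j)/2)$, and for $j=h$ it equals $1$.

## Appendix B. Proof of Proposition 1

By Hoeffding's inequality, each of the $K+1$ estimates in phase $t$ errs by more than $z$ with probability at most $2e^{-n_tz^2/2}$. With probability at least $1-\delta$, all errors in all phases are therefore at most $\epsilon_t$. On that event, stopping implies $\mu_j>\psi_\ell\ge\mu_\ell$ for all $\ell\ne j$. This proves correctness.

Let $t_0=\lceil\log_2(10/\Delta)\rceil$. Suppose all errors in phase $t=t_0+i$ are at most $\Delta/10$. Then $\hat\psi_{k^*}\ge\mu_{k^*}-0.1\Delta$, while $\hat\psi_\ell\le\mu_{k^*}-0.4\Delta$ for $\ell\ne k^*$. So $j=k^*$, and the algorithm stops because $0.3\Delta>2\epsilon_t$.

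The probability of continuing past this phase is thus at most $2(K+1)(\delta/8K)^{4^i}\le\delta^{4^i}$. The number of pulls through this phase is at most $K+C(V+1)8^in_{t_0}$. Taking $i=0$ gives the high-probability bound, and summing over $i$ gives the bound in expectation. ∎

## Appendix C. Intermediate Lemmas for the Lower Bounds

**Lemma 1.** *Let $Q^1,\dots,Q^n$ be consistent laws whose marginals have the same supports as those of $P$. Suppose each has a unique best arm other than $k^*$, and $\sum_i\mathrm{KL}(P_a,Q^i_a)\le\Gamma\Delta^2$ for every arm $a$. If a $\delta$-correct algorithm has $\Pr_P(N\le T)\ge1/2$, then*
$$T\ge\frac{n}{12\,\Gamma\Delta^2}\log\frac1\delta.$$
*Hence $\mathbb EN$ is at least half this quantity.*

*Proof.* Let $E$ be the event of outputting $k^*$ within $T$ pulls. Then $\Pr_P(E)\ge0.4$ and $\Pr_{Q^i}(E)\le\delta$. The right side of Fact 2 is at least $\frac1{12}\log(1/\delta)$. Sum over $i$ and use $\sum_aN_a\le T$. The last claim is Markov's inequality. ∎

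**A constant lower bound.** We have $\kappa_1\ge c$ with $c$ absolute. To see this, take independent Bernoulli arms with means $\frac12+\Delta,\frac12,\frac13,\dots,\frac13$, and let the alternative lower the first mean to $\frac12-\Delta$.

For $m\ge3$ we also have $\kappa_2\ge c$. Take $R_1=X$, $R_2=1-X$ and $R_k=X/(m-1)$ for $k\ge3$, where $X$ is Bernoulli with mean $(1\pm\Delta)/2$. The two signs share an exact table. We may therefore assume below that the lower bound to be proved exceeds a large constant.

**Free and linked pairs.** A pair of arms $\{a,b\}$ has two columns, $s_{a,b}$ and $s_{b,a}$. The pair is *free* if both columns have an erased entry and one has at least two. Otherwise it is *linked*. A link is of one of two types:

- It is *tight* if each column has at most one erased entry.
- It is *loose* if one column is complete and the other has at least two erased entries.

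Different pairs are independent, and
$$\Pr(\text{tight})=\pi(1-p)^{m-2}(1+(m-1)p)^2\le4\pi,\qquad\Pr(\text{linked})\le6\pi.\tag{2}$$
The first bound is immediate for $m=2$. For $m\ge3$ it follows from $e^{-z/2}(1+z)^2\le4$ with $z=(m-1)p$.

**Base laws.** Densities, inner products and the norm $\|\cdot\|$ are taken with respect to uniform probability measures. Put $y(r)=r-\frac12$ and $\tau=\|y\|^2\in[\frac1{12},\frac14]$.

Arm $1$ has density $1+\Delta y/\tau$ and is independent of the others. With probability $\frac12$, arms $2,\dots,K$ are independent and uniform. Otherwise a latent variable $Z$ is drawn, and these arms are conditionally independent with densities $1+\phi_a^Z$, where $\mathbb E\phi_a^Z=0$.

The joint density is at least $\frac14$ for small $\Delta$. Arm $1$ has mean $\frac12+\Delta$, and all others have mean $\frac12$. Write the exact table as $s_{b,a}=\frac12+t_{ba}$. Then $t_{1a}=\Delta$, $t_{a1}=0$, and
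$$t_{ba}=\tfrac12\,\mathbb E\big[\langle\phi_b^Z,y\rangle\,\phi_a^Z\big]\qquad(a,b\ge2).\tag{3}$$

The next lemma turns changes of the marginals into a joint law that respects every surviving entry, including those of incomplete columns.

**Lemma 2.** *Let $P$ be a base law, and let $\ell\ge2$ be an arm not linked to arm $1$. Let $\sigma_a\perp1$ be functions with $\sigma_1=0$, and put $x_a=\langle\sigma_a,y\rangle$. Suppose $x_\ell=2\Delta$ and $x_a\le0$ for $a\ne\ell$. Suppose that for each linked pair $a,b\ge2$ there are functions $f_{ba},f_{ab}$ satisfying, in both orders,*
$$\langle f_{ba},1\rangle=x_b,\qquad\langle f_{ba},y\rangle=\langle f_{ab},y\rangle,\tag{4}$$
$$f_{ba}(r)\le t_{ba}(r)\sigma_a(r)\quad\text{whenever }s_{b,a}(r)\text{ survives}.\tag{5}$$
*If all these functions are bounded by $CK\Delta$ and $\Delta\le cK^{-3}$, then there is a one-sided consistent law $Q$ with full support, unique best arm $\ell$, and $\mathrm{KL}(P_a,Q_a)\le8\|\sigma_a\|^2$.*

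*If also $x_a=0$ for $a\ne\ell$ and equality holds in (5), then $Q$ is two-sided consistent with $\eta=0$.*

*Proof.* We first define $f$ on the remaining pairs. For $\{1,a\}$ with $a\ne\ell$, take $f_{1a}=\Delta\sigma_a$ and $f_{a1}=x_a(1+\Delta y/\tau)$. These satisfy (4) and (5), with equality when $x_a=0$.

Every other remaining pair is free. Start from $f_{ba}=t_{ba}\sigma_a$ in both orders. Change one erased value in the column with fewer erasures to correct its average. Then change two erased values in the other column to correct its average and its inner product with $y$. This gives (4), and (5) with equality.

Now put
$$\xi_{ab}(r,r')=\frac{(f_{ba}(r)-x_b)\,y(r')+y(r)\,(f_{ab}(r')-x_a)}{\tau}-\frac{\langle f_{ba},y\rangle\,y(r)y(r')}{\tau^2}.$$
By (4), $\xi_{ab}$ averages to zero in each variable, and $\langle\xi_{ab}(r,\cdot),y\rangle=f_{ba}(r)-x_b$. The symmetric identity holds in the other variable.

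Obtain $Q$ by adding $\sum_a\sigma_a(r_a)+\sum_{a<b}\xi_{ab}(r_a,r_b)$ to the density of $P$. This function has average zero and absolute value at most $CK^3\Delta\le\frac18$. So $Q$ is a law with density at least $\frac18$.

The marginal density of arm $a$ changes by $\sigma_a$, so its mean changes by $x_a$. The divergence bound follows from $\mathrm{KL}\le\chi^2$. Finally, since the table is exact for $P$,
$$m\,\mathbb E_Q\big[(R_b-s_{b,a}(r))\,\mathbf 1\{R_a=r\}\big]=f_{ba}(r)-t_{ba}(r)\sigma_a(r).$$
Consistency follows from (5). ∎

In the one-sided model we always take $f_{ba}\equiv x_b$. Conditions (4) and (5) then follow from
$$t_{ba}\sigma_a\ge x_b\ \text{ pointwise, for all linked }a,b\ge2.\tag{6}$$

In each construction below, every candidate arm $\ell$ is *good* with probability at least $0.98$. By Markov's inequality, at least half of the candidates are good with probability at least $0.96$. We then apply Lemma 1 with one alternative for each good arm.

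## Appendix D. Proof of Theorem 1

**Upper bound.** Give every arm weight $4/d$. If $\ell$ is covered by $n\ge d/4$ arms, let $\psi_\ell$ be the average of $\mathbb E\,s_{\ell,k}(R_k)$ over them. Its squared norm is at most $d/(4n)\le1$, and its excess is at most $\eta$.

Give each remaining arm an additional weight $1$ and estimate it directly. By Fact 1, the expected number of such arms is at most $Ke^{-d/16}\le16K/d$. The cost is thus at most $164K/d$ with probability at least $0.9$. Use this plan or the trivial one, whichever is cheaper.

**Lower bound.** We may assume that $\pi$ is below a small absolute constant. Let $O$ consist of the $\lceil m/6\rceil$ lowest and the $\lceil m/6\rceil$ highest ratings, and put $v=\mathbf 1_O-|O|/m$. Then $v\perp1,y$ and $\frac13\le|v|\le\frac23$. The function $\phi=v+y/3$ satisfies $|\phi|<1$ and $\phi v\ge1/18$.

Take the base law with $Z$ a uniform sign and $\phi_a^Z=Z\phi$. By (3), $t_{ba}=\tau\phi/6$. For an arm $\ell\ge2$ not linked to arm $1$, set
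$$\sigma_\ell=6\Delta\phi/\tau,\qquad\sigma_k=216\,\Delta v/\tau\ \text{ for }k\text{ linked to }\ell,$$
and $\sigma_a=0$ otherwise. Then $x_\ell=2\Delta$ and all other $x_a$ vanish. Every product $t_{ba}\sigma_a$ is nonnegative, and $t_{\ell k}\sigma_k\ge2\Delta$ for $k$ linked to $\ell$. Hence (6) holds.

Call $\ell$ good if it is linked neither to arm $1$ nor to an arm with more than $1+100(1+d)$ links. By (2) and Fact 1, this fails with probability at most
$$6\pi+6d\,e^{6d}\,2^{-100(1+d)}\le0.02.$$
Each arm is changed in $O(1+d)$ good alternatives, each time with divergence $O(\Delta^2)$, and these constants are absolute. Lemma 1 gives $\kappa_1\ge cK/(1+d)$. ∎

## Appendix E. Proof of Theorem 2

Put $M=\min\{d^2,K\}$, so that $\kappa=K/\sqrt{dM}$.

**Upper bound.** Assume $d\ge C\Lambda^4$, since otherwise the trivial plan suffices. Let
$$\beta_{jk}=s_{j,k}(1)-s_{j,k}(0)=\mathrm{Cov}(R_j,R_k)/\mathrm{Var}(R_k)\in[-1,1].$$
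If $k$ covers $j$, every consistent law satisfies
$$\mu_j\le s_{j,k}(0)+\beta_{jk}\mu_k,\tag{7}$$
with equality at $P$.

Give every arm weight $\epsilon=(dM)^{-1/2}$. Adding to $\mu_\ell$ any nonnegative combination of the differences between the two sides of (7) gives a valid estimator with zero excess. The player chooses one of least norm. It suffices to exhibit one of squared norm at most $C\Lambda^5$.

By Fact 1 and a union bound, the following hold with probability at least $0.9$.

- Each arm covers, and is covered by, between $d/4$ and $Cd$ arms.
- For $j\ne\ell$, at most $C\Lambda d^2/M$ arms cover both $j$ and $\ell$. The same bound holds for the arms that cover $\ell$ and are covered by $j$.
- Each random count or sum bounded below in the three cases is at least half its mean. There are $O(K)$ of these. Each is specified by the full table and has mean at least $C\Lambda$.

Fix $\ell$ and put $\beta_0^2=d\epsilon\ge d^{-1/2}$. At least a third of the arms $k\ne\ell$ fall in one of the following cases.

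*Case 1: $|\beta_{\ell k}|\le\beta_0$.* Average (7) over the at least $cd$ such arms that cover $\ell$. The squared norm is at most $C\beta_0^2/(d\epsilon)=C$.

*Case 2: $\beta_{\ell k}>\beta_0$.* There are at least $cd^2$ pairs $(j,k)$ in which such an arm $k$ covers $\ell$ and an arm $j\ne\ell$ covers $k$. Chain the two inequalities (7) for each pair, and average. Each $j$ occurs in at most $C\Lambda d^2/M$ pairs, so the squared norm is at most $C\Lambda/(\epsilon M)\le C\Lambda$.

*Case 3: $\beta_{\ell k}<-\beta_0$.* There are $\beta\ge\beta_0$ and a set $G$ of at least $cK/\Lambda$ arms with $\beta_{\ell k}\in[-2\beta,-\beta]$. All variances lie in $[\frac3{16},\frac14]$. For $G'\subseteq G$, Cauchy–Schwarz applied to the covariance with $R_\ell$ gives the first inequality in
$$\frac{\beta^2|G'|^2}8\le\mathrm{Var}\Big(\sum_{k\in G'}R_k\Big)\le\frac14\sum_{k\in G'}\Big(1+\sum_{j\ne k}\beta_{jk}^+\Big).$$
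Take $G'$ to be the half of $G$ with the smallest inner sums. Since $\beta^2|G|$ is large, at least half of the arms $k\in G$ have $\sum_{j\ne k}\beta_{jk}^+\ge\beta^2|G|/8$.

At least $cd/\Lambda$ of these arms cover $\ell$. For each of them, let $J_k$ be the set of arms $j$ covered by $k$ with $\beta_{jk}>0$. Then $\ell\notin J_k$, and $b_k:=\sum_{j\in J_k}\beta_{jk}\ge c\beta^2d/\Lambda$. Summing (7) over $J_k$ bounds $\mu_k$ from below. Since $\beta_{\ell k}<0$, this gives
$$\mu_\ell\le s_{\ell,k}(0)+\frac{\beta_{\ell k}}{b_k}\sum_{j\in J_k}\big(\mu_j-s_{j,k}(0)\big).$$

Average over $k$. If $j$ lies in $n_j$ of the sets $J_k$, its coefficient has absolute value at most $C\Lambda^2n_j/(\beta d^2)$. We have $\sum_jn_j\le Cd^2$ and $\max_jn_j\le C\Lambda d^2/M$. The squared norm is therefore at most $C\Lambda^5/(\epsilon\beta^2M)\le C\Lambda^5$.

**Lower bound.** Fix $S\subseteq\{2,\dots,K\}$ of size $D=\lfloor c/\pi\rfloor$, which we may assume is positive. Call the arms outside $S\cup\{1\}$ *probes*. With probability at least $0.99$, every arm has at most $d'=C(d+\Lambda)$ links, of which at most $C\Lambda$ go to $S$. Put $\beta^4=1/(2\min\{d',D\})$.

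Let $Z$ be a uniform sign and $\phi_a^Z=2c_aZy$, where $c_a=-1$ on $S$ and $c_a=\beta$ on probes. With $\sigma_a=4x_ay$, condition (6) reads $x_b\le c_ac_bx_a/2$.

Call $\ell\in S$ good if it has no link to $S\cup\{1\}$. This fails with probability at most $6\pi D\le0.02$. For a good $\ell$, set $x_\ell=2\Delta$. If the shortest path of links from $\ell$ to a probe $k$ through probes has length $i$, set
$$x_k=-(4\Delta/\beta)\,\beta^{2(i-1)}.$$
Set all other $x_a$ to zero.

On a link from $\ell$ to a probe $k$, we have $x_\ell=-\beta x_k/2$ and $x_k\le-\beta x_\ell/2$. On a link between probes, $x_b\le\beta^2x_a\le0$. On links from $S\setminus\{\ell\}$, condition (6) holds by the signs. So (6) holds on all links.

Fix a probe, and let $n_i$ count the good arms at distance $i$ from it. Then $n_i\le C\Lambda\,d'^{\,i-1}$ and $\sum_in_i\le D$. Hence $\sum_in_i\beta^{4(i-1)}\le C\Lambda$, and Lemma 1 applies with $\Gamma=C\Lambda/\beta^2$. This gives
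$$\kappa_1\ge cD\beta^2/\Lambda\ge c\Lambda^{-3/2}\kappa.\qquad∎$$

## Appendix F. Proof of Theorem 3

Call $\ell$ *$A$-readable* if the player has an estimator $\psi$ of norm at most $A$ such that $|\psi(Q)-\mu_\ell(Q)|\le A\eta$ for every consistent $Q$. If all arms are $A$-readable, adding $A\eta$ to each estimator gives a plan of cost at most $A^2\sum_kw_k$ and excess at most $2A\eta$. It therefore suffices to achieve $A\le CL$ and $\sum_kw_k\le CL^3\bar\kappa$.

An arm of weight at least $1$ is $1$-readable, and so is every arm that it covers.

**Lemma 3.** *Suppose $k$ covers $\ell,\ell_1,\dots,\ell_j$, and*
$$s_{\ell,k}(r)=\sum_ic_i\,s_{\ell_i,k}(r)+\alpha+\beta r+e(r),\qquad\|e\|_\infty^2\le w_k.$$
*Suppose each $\ell_i$ is $A_i$-readable and, if $\beta\ne0$, that $k$ is $A$-readable. Then $\ell$ is $\big(1+|\beta|A+\sum_i|c_i|(A_i+1)\big)$-readable.*

*Proof.* Use the estimator $\sum_ic_i\psi_{\ell_i}+\alpha+\beta\psi_k+\mathbb E\,e(R_k)$. By (1), $|\mathbb E\,s_{a,k}(R_k)-\mu_a|\le\eta$ whenever $k$ covers $a$. The triangle inequality bounds both the norm and the error. ∎

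**Lemma 4.** *Let $\vdash$ be a relation between sets and elements that is preserved when the set is enlarged. Suppose every $D$-subset $S$ of a nonempty finite set $X$ contains an $\ell$ with $S\setminus\{\ell\}\vdash\ell$. Then some $Y\subseteq X$ of size at most $2D(1+\log_2|X|)$ has $Y\vdash\ell$ for all $\ell\in X\setminus Y$.*

*Proof.* In a set $S$ of size $2D$, fewer than $D$ elements fail $S\setminus\{\ell\}\vdash\ell$, since $D$ such elements would contradict the hypothesis. By averaging, every $X'\subseteq X$ of size at least $2D$ has a $(2D-1)$-subset $B$ such that $B\vdash\ell$ for at least half of $X'\setminus B$.

Starting from $X'=X$, add $B$ to $Y$, and delete $B$ and those elements from $X'$. Repeat until fewer than $2D$ elements remain, and add these to $Y$. ∎

Choose a large constant $C_1$, and then a much larger constant $C_2$. If $d<C_2L$, the trivial plan suffices, so assume $d\ge C_2L$.

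**Step 1: most arms are readable.** Give weight $1$ to $n=\lceil C_1K/d^2\rceil\le K/4$ fixed arms. Split the set $J$ of the other arms into $J_1$ and $J_2$, each of size at least $K/3$.

For $k\in J_1$, let $B_k$ be the set of arms of $J$ covered both by $k$ and by one of the $n$ fixed arms. It contains each arm of $J\setminus\{k\}$ independently with probability
$$\lambda=\pi\big(1-(1-\pi)^n\big)\ge\max\{\pi^2,\ C_1/(2K)\}.$$
Let $X_{\ell k}=0$ if $s_{\ell,k}$ is a combination, with coefficients in $[-1,1]$, of at most $m$ columns $s_{j,k}$ with $j\in B_k\setminus\{\ell\}$. Otherwise, and for $\ell=k$, let $X_{\ell k}=1$.

By Fact 3, $\sum_{\ell\in B_k}X_{\ell k}\le m$. Also, $X_{\ell k}$ is independent of the event $\ell\in B_k$. Taking expectations gives $\sum_{\ell\in J}\mathbb EX_{\ell k}\le m/\lambda+1$. So, in expectation, at most $2(m/\lambda+1)$ arms $\ell$ have $X_{\ell k}=1$ for at least half of the $k\in J_1$.

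Let $U$ be the set of $\ell\in J$ covered by no $k\in J_1$ with $X_{\ell k}=0$. The player can compute $U$. The vector $(X_{\ell k})_k$ is independent of which arms cover $\ell$, so
$$\mathbb E|U|\le2(m/\lambda+1)+Ke^{-d/6}.$$
By Markov's inequality, $|U|\le\min\{K/10,\ C/\pi^2\}$ with probability at least $0.99$. By Lemma 3, every arm outside $U$ is $(2m+1)$-readable.

Condition on such an outcome of this step, and put $F=J_2\setminus U$. Then $|F|\ge K/5$, and the erasures in the columns $s_{\cdot,k}$ with $k\in F$ have not been examined.

**Step 2: relations within $U$.** Put
$$v_{\ell k}(r)=s_{\ell,k}(r)-(1-r)s_{\ell,k}(0)-r\,s_{\ell,k}(1).$$
This function vanishes at $0$ and $1$, so we view it as a vector in $[-1,1]^h$.

Let $D_0$ be the least power of two that is at least $\max\{h+1,\ \pi^{-1}(C_2L/d)^{1/h}\}$. Then $D_0\pi\le2m$. Put
$$D_i=2^{-i}D_0,\qquad D_*=C_2L\max\{1,K/d^2\}.$$
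For $h\ge2$, let $I$ be the largest $i\ge1$ with $D_i\ge D_*$, or $0$ if there is none. For $h=1$, let $I=0$. In all cases $D_I\le2D_*$ and $I\le CL$. For $1\le i\le I$, put $\theta_i=(D_*/D_i)^{1/(h-1)}$. Define the following relations.

- $B\vdash_0\ell$ if some $k\in F$ covers $\ell$ and at most $h$ arms $\ell_j\in B$ such that $v_{\ell k}=\sum_jc_jv_{\ell_jk}$ with $|c_j|\le1$.
- For $i\ge1$, $B\vdash_i\ell$ if some $k\in F$ covers $\ell$ and an arm $\ell'\in B$ such that $\|v_{\ell k}-zv_{\ell'k}\|_\infty\le\theta_i$ for some $z\in[0,1]$.

We claim that, with probability at least $0.99$, each $\vdash_i$ satisfies the hypothesis of Lemma 4 on $U$ with $D=D_i$. Fix a $D_i$-subset $S\subseteq U$ and an arm $k\in F$. Let $\gamma$ be the probability that $k$ creates a relation within $S$.

For $i=0$, by Fact 3 it is enough that $k$ covers $h+1$ arms of $S$. Splitting $S$ into $h+1$ nearly equal parts gives $\gamma\ge c(D_0\pi)^{h+1}$. Hence
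$$K\gamma\ge cD_0\,d\,(D_0\pi)^h\ge cC_2D_0L.$$

For $i\ge1$, partition the boundary of $[-1,1]^h$ into $\nu\le C\theta_i^{-(h-1)}=CD_i/D_*$ cells of sup-norm diameter at most $\theta_i$. Assign $\ell$ to the cell of $v_{\ell k}/\|v_{\ell k}\|_\infty$, and assign zero vectors arbitrarily. Two covered arms in one cell give a relation, with the shorter vector in the role of $\ell$.

Since $D_i\ge4\nu$, the cells contain at least $\nu$ disjoint groups of $g=\lfloor D_i/(2\nu)\rfloor\ge2$ arms of $S$, each group within one cell. Each group independently contains two covered arms with probability at least $c(g\pi)^2$. So $\gamma\ge c(D_i\pi)^2/\nu$, and
$$K\gamma\ge cD_iD_*d^2/K\ge cC_2D_iL.$$

The arms of $F$ act independently, so $S$ has no relation with probability at most $e^{-cC_2D_iL}$. There are at most $|U|^{D_i}\le e^{CD_iL}$ sets $S$. A union bound over $S$ and $i$ proves the claim when $C_2$ is large.

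**Step 3: the plan.** Lemma 4 gives sets $U\supseteq Y_0\supseteq\dots\supseteq Y_I$ with $|Y_i|\le CLD_i$, such that $Y_i\vdash_i\ell$ for every arm $\ell$ dropped in passing to $Y_i$. Add weight $1$ to each arm of $Y_I$. For each $i\ge1$ and each $\ell\in Y_{i-1}\setminus Y_i$, add weight $\theta_i^2$ to the arm $k$ that supplies its relation.

Apply Lemma 3 at the levels $I,I-1,\dots,1$ in turn. Each relation has one coefficient in $[0,1]$, has $|\beta|\le2$, and uses a $(2m+1)$-readable arm $k$. So each level adds only a constant to the readability bound. Passing from $Y_0$ to $U$ multiplies the bound by a constant. Every arm is therefore $CL$-readable.

The total weight is at most
$$CL\Big(D_*+\sum_{i=1}^ID_i\,(D_*/D_i)^{2/(h-1)}\Big).$$
For $h\le3$, each term of the sum is at most $D_*$. For $h\ge4$, the sum is geometric and at most $CD_0^{(h-3)/(h-1)}D_*^{2/(h-1)}$. Since $D_0\le CL(1+K/d^{1+1/h})$ and $D_*\le CL(1+K/d^2)$, the total weight is at most $CL^3\bar\kappa$. ∎

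## Appendix G. Proof of Theorem 4

Let $H=\{1,y\}^\perp$, which has dimension $h$. Fix a set $S\subseteq\{2,\dots,K\}$ of size $D$ and unit vectors $v_j\in H$ for $j\in S$. The arms outside $S\cup\{1\}$ are again called probes.

Let $Z$ be uniform on the unit sphere of $H$, so that $\|Z\|_\infty\le\sqrt m$. Take the base law with $\phi_j^Z=\langle v_j,Z\rangle y$ on $S$ and $\phi_k^Z=Z/\sqrt m$ on probes. By (3), a probe $k$ has
$$t_{ka}=0\ \text{ for all }a,\qquad t_{jk}=\rho v_j\ \text{ for }j\in S,\qquad\text{where }\rho=\frac{\tau}{2h\sqrt m}.$$

Let $\ell\in S$ have no link to $S\cup\{1\}$. Put $\sigma_\ell=2\Delta y/\tau$. Put $\sigma_a=0$ on the rest of $S$ and on the probes not linked to $\ell$. For each probe $k$ linked to $\ell$, we seek $\sigma_k\in H$ such that, for all $j\in S$ linked to $k$,
$$\rho\langle v_j,\sigma_k\rangle=2\Delta\,\mathbf 1\{j=\ell\},\qquad\text{and}\qquad\langle yv_j,\sigma_k\rangle=0\ \text{ if the link is tight}.\tag{8}$$
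The other probes satisfy (8) automatically.

Conditions (8) suffice for the two-sided part of Lemma 2. On linked pairs, take $f_{ba}=t_{ba}\sigma_a$. This satisfies (4), except possibly for its second equation on a loose link between $S$ and a probe. There we correct it by adding a function of average zero supported on two erased entries.

**The bound $cK/d^2$.** Let $D=\lfloor cK/d^2\rfloor$. Let every $v_j$ equal $v/\|v\|$, with $v$ as in Appendix D. By symmetry, $\langle yv,v\rangle=0$.

Call $\ell$ good if it has no link to $S\cup\{1\}$ and shares no linked probe with another arm of $S$. By (2), this fails with probability at most $6\pi D+36K\pi^2D\le0.02$. For a good $\ell$, the choice $\sigma_k=2\Delta v_\ell/\rho$ solves (8). Each arm changes in at most one good alternative, so Lemma 1 gives $\kappa_2\ge cD$.

**The bound $cK/d^{1+3/h}$ for $m\ge6$.** Let $\theta=c_0d^{-1/h}$ for a small constant $c_0$, and let $D=\lfloor\theta/\pi\rfloor$. The target is of order $\theta^3/\pi$, so we may assume $\pi\le\theta^3$. Then $(1-p)^{m-2}\le\pi^{2/3}\le\theta^2$, and (2) gives
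$$\Pr(\text{tight})\le m^2\pi\theta^2.\tag{9}$$

Draw the $v_j$ independently and uniformly from the unit sphere of $H$. Fix $\ell\in S$ and a probe $k$. Let $G$ be the number of equations in (8) with $j\ne\ell$. A loose link contributes one equation and a tight link contributes two, so
$$\mathbb E\,\theta^{-G}\le(1+6\pi/\theta+m^2\pi)^D\le e^{6+m^2}.\tag{10}$$
These homogeneous equations define a subspace $W\subseteq H$ of dimension at least $h-G$. Let $\Pi$ be the orthogonal projection onto $W$. Both $G$ and $W$ are independent of $v_\ell$ and of the erasures in the pair $\{\ell,k\}$.

Call a link $\{\ell,k\}$ *safe* if $G<h$ and the following holds.

- For a loose link, $\|\Pi v_\ell\|\ge\theta$.
- For a tight link, $\|\Pi((a+by)v_\ell)\|\ge\theta$ for all real $a,b$ with $a^2+b^2=1$.

On a safe link, the remaining one or two equations of (8), restricted to $W$, have a solution with $\|\sigma_k\|\le2\Delta/(\rho\theta)$.

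We now bound the probability over $v_\ell$ that a link is unsafe. For a loose link, Fact 4 gives the bound $C\theta^{h-G}$.

For a tight link, let $T_{a,b}:H\to H$ be multiplication by $a+by$ followed by projection onto $H$. This map is self-adjoint. We show that its kernel has dimension at most one. If $T_{a,b}u=0$, then $(a+by)u$ is an affine function orthogonal to $1$, so it equals $\gamma y$ for some $\gamma$. If $\gamma=0$, then $u$ is supported on at most one rating, and $u\perp1$ forces $u=0$. Thus $u\mapsto\gamma$ is injective on the kernel.

By compactness of the circle, the $(h-1)$-th singular value of $T_{a,b}$ is at least some $c>0$, uniformly in $(a,b)$. So $T_{a,b}$ is bounded below by $c$ on a subspace of $W$ of codimension at most one. Taking adjoints, $\Pi T_{a,b}$ has at least $h-G-1$ singular values that are at least $c$.

Apply Fact 4, with threshold $3\theta$, at each point of a $\theta$-net of the circle of size $O(1/\theta)$. It follows that a tight link is unsafe with probability at most $C\theta^{h-G-2}$. Both probability bounds hold trivially when their exponent is nonpositive, and in particular when $G\ge h$.

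Combining these bounds with (2), (9) and (10) gives
$$\Pr\big(\{\ell,k\}\text{ is an unsafe link}\big)\le C\,\mathbb E\big[\pi\theta^{h-G}+\pi\theta^2\,\theta^{h-G-2}\big]\le C\pi\theta^h.$$
Call $\ell$ good if it has no link to $S\cup\{1\}$ and all its links are safe. This fails with probability at most
$$6\pi D+Cd\theta^h\le6c_0+Cc_0^h\le0.02.$$

By averaging, we can fix the vectors $v_j$, and hence $P$, before the erasures so that the expected fraction of good arms is at least $0.98$. A probe with a safe link is linked to at most $h$ arms of $S$, so it changes in at most $h$ good alternatives. Lemma 1 applies with $\Gamma=C/\theta^2$ and gives
$$\kappa_2\ge cD\theta^2\ge c\,K/d^{1+3/h}.$$
Together with the bound $cK/d^2$ and the constant lower bound of Appendix C, this proves the theorem. ∎
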